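# Lookahead Counterfactual Fairness from Counterfactually Fair Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

A machine learning (ML) system that scores people also changes them, because they act to improve their scores. *Counterfactual fairness* (CF) asks that a person's prediction be what it would have been in any other group. *Lookahead counterfactual fairness* (LCF) asks the same of the person's future status. LCF was introduced together with a negative result for CF predictors, which suggests that equal outcomes require unequal treatment. We show that they do not, once individuals follow the gradient of the predictor continuously or best respond to it. Take any two monotone structural causal models with a common variable order, with any number of variables and groups. We construct a predictor that satisfies CF exactly at every instant and steers the population from the first model to the second, exactly in the status and to any precision in the features. Hence CF and LCF can be satisfied together in every such model, and a CF predictor can also create disparity in a fair population. In linear models, LCF is reached in finite time while the predictions are at every instant the most accurate ones that CF allows. Under best responses, finitely many exactly CF rounds reach any target to any precision. In the scalar linear model with bounded effort and compression, the smallest gap attainable in $N$ rounds is $\exp(-\Theta(N\log N))$.

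## 1 Introduction

Predictions made in lending, hiring and admissions shape how people invest in themselves. Fairness can therefore be demanded of two things: the predictions people receive, and the status they eventually reach. Counterfactual fairness (CF) (Kusner et al., 2017) is an individual-level requirement of the first kind. It compares a person with the version of that person who belongs to another group. Zuo et al. (2024) applied the same comparison to the status reached after responding to the predictor, and called it lookahead counterfactual fairness (LCF).

However, the two requirements appear to conflict. Theorem 4.1 of Zuo et al. (2024) states that if the response is a function of the exogenous variables and the prediction, then a CF predictor cannot repair a counterfactually unfair status. The reasoning is that equal predictions cause equal responses in the two worlds. Their LCF predictors accordingly give a person and their counterfactual different predictions. If the conflict were general, an institution bound to equal treatment would have to give up equal outcomes.

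In this work, we show that the conflict depends on the timing of the response. We consider two standard alternatives to the discrete gradient step: its continuous-time limit, and the best response under a quadratic cost. Under either, CF places essentially no restriction on where the population ends up. CF fixes the *value* of a person's prediction, while effort is driven by its *slope*. Where one group is packed more tightly than another, the same predictions give it a steeper incentive. Such a difference in packing can be started at the edge of the population and then passed through all of it, without any person ever being scored differently from their counterfactual.

Our contributions are as follows:

- We prove that CF predictors can steer any monotone causal model to any other with the same variable order (Theorem 5.1). In particular, exact CF and exact LCF are compatible in every such model and for every distribution of the exogenous variables (Corollary 5.1).
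- For linear models, we show that LCF costs no accuracy beyond the cost of CF (Theorem 5.2). The long-run disparity under the optimal CF predictor is not determined by the loss and the constraint.
- For best-responding individuals, we prove a finite-round version of the main theorem with exact CF (Theorem 6.1). For linear models we give an algorithm and a lower bound that agree in the order of the exponent (Theorem 6.2).

## 2 Related Work

Most work on CF concerns a fixed population. For invertible causal models, Zhou et al. (2024) show that the most accurate CF predictor averages the factual and counterfactual optimal predictions. Theorem 5.2 studies what happens when this predictor is continually retrained.

Fair decisions can worsen disparities over time (Liu et al., 2018), and group-level constraints equalize populations only under conditions on the dynamics (Mouzannar et al., 2019; Zhang et al., 2020). Hu & Zhang (2022) impose causal fairness on sequences of decisions. Three works are closest to ours. Zuo et al. (2024) obtain exact LCF for linear models and a reduced gap for certain nonlinear ones, using predictors that violate CF. Tang et al. (2023) show, for a specific update rule, that CF predictors may move a population closer to group-level parity. Somerstep et al. (2024) show that group-level parity of predictions and of outcomes can hold together after a strategic response, in Gaussian models with linear scores. The idea of using responses to reconcile fairness notions appears there. Our guarantees hold for each individual, at all times, and in nonlinear models.

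Our proofs borrow from several areas. Moving the population out and back to gain control over it follows the return method (Coron, 2007). Approximating a diffeomorphism by elementary flows is classical (Andersén & Lempert, 1992; Agrachev & Sarychev, 2020), and Abdelgalil & Georgiou (2026) prove density results for gradient flows. The new difficulty here is that all groups must be steered by the same predictions. The differential equation in Algorithm 1, whose solution is selected at the lowest type, is of a kind familiar from status games (Hopkins & Kornienko, 2004).

## 3 Problem Formulation

Let $A\in\{1,\dots,k\}$ be the sensitive attribute, $k\ge2$. Let $V=(X_1,\dots,X_{d-1},Y)$ list the features and the status in causal order, and let $U\in\mathbb R^d$ be the exogenous variables.

### 3.1 Background: causal models

**Definition 3.1 (Monotone causal model).** A structural causal model is *monotone* if $A$ has no observed parents and
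$$V_i=f_i(V_1,\dots,V_{i-1},A,U_i),\qquad i=1,\dots,d,$$
where each $f_i$ is smooth and is an increasing diffeomorphism of $\mathbb R$ in its last argument.

This includes all smooth additive-noise models, on any graph with this order. Solving the equations gives $V=F_A(U)$. Each $F_a$ is *triangular*: its $i$-th component $F_{a,i}$ depends only on $u_1,\dots,u_i$ and is an increasing diffeomorphism in $u_i$. Triangular maps form a group and a convex set.

### 3.2 Individual responses

A predictor is a time-indexed family of functions $g_t(u,a)$. As in Zuo et al. (2024), it may use the exogenous variables, and individuals respond by changing them.

**Definition 3.2 (Responses).** Fix $\eta>0$ and let $U_0=U$.

- *Gradient step* (Rosenfeld et al., 2020; Zuo et al., 2024): $U_n=U_{n-1}+\eta\nabla g_n(U_{n-1},A)$, with prediction $\hat Y_n=g_n(U_{n-1},A)$.
- *Gradient flow*: $\frac{d}{dt}U_t=\eta\nabla g_t(U_t,A)$, with prediction $\hat Y_t=g_t(U_t,A)$.
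- *Best response* (Hardt et al., 2016): $U_n$ maximizes $g_n(v,A)-|v-U_{n-1}|^2/(2\eta)$ over $v\in\mathbb R^d$, with prediction $\hat Y_n=g_n(U_n,A)$.

In each case $(X_t,Y_t)=F_A(U_t)$.

### 3.3 Fairness of predictions and of outcomes

Write $U_t^a(u)$, $X_t^a(u)$, $Y_t^a(u)$ and $\hat Y_t^a(u)$ for the values obtained from $U_0=u$ under the intervention $A\leftarrow a$. Let $\Omega\subseteq\mathbb R^d$ contain the support of $U$.

**Definition 3.3.** A predictor satisfies *CF on $\Omega$* if $\hat Y_t^a(u)=\hat Y_t^b(u)$ for all $a,b$, all $u\in\Omega$ and all times $t$. It satisfies *LCF on $\Omega$ at time $T$* if $Y_T^a(u)=Y_T^b(u)$ for all $a,b$ and all $u\in\Omega$.

These equalities hold for each $u$, so they imply the distributional definitions of Kusner et al. (2017) and Zuo et al. (2024) under any conditioning.

## 4 How Fair Predictions Move the Gap

We begin with an example in which equal predictions close a gap.

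**Example 4.1.** Let $d=1$, $\eta=1$ and $\Omega=[0,1]$. Group $+$ has $Y=U$ and group $-$ has $Y=U+\Delta$, with $\Delta>0$. Take a smooth $h$ with $|h'|<1$, $h=0$ on $[0,\infty)$ and $h=\Delta/2$ on $(-\infty,-\Delta]$. Put
$$U_t^\pm(u)=u+t\pm h(u-t),\qquad s(u,t)=\int_0^u\big(1-h'(v-t)^2\big)\,dv,$$
and define the predictor by $g_t(U_t^\pm(u),\pm)=s(u,t)$. Its slope at $U^\pm_t(u)$ is $(1-h'^2)/(1\pm h')=1\mp h'=\partial_tU_t^\pm$. So these trajectories are the gradient flow, and both worlds receive the prediction $s(u,t)$. For $t\ge1+\Delta$, both have status $u+t+\Delta/2$.

The mechanism is general in one dimension. For any smooth predictor satisfying CF on an interval, the difference $D=U_t^a(u)-U_t^b(u)$ obeys the transport equation
$$\partial_tD+c\,\partial_uD=0,\qquad c=\partial_tU_t^a\,/\,\partial_uU_t^b. \tag{1}$$
Thus CF predictions pass the difference from one individual to the next, and new values enter only at the edge of the population. The next theorem gives two settings in which none can enter.

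**Theorem 4.1 (When CF forces equal responses).** Suppose a smooth predictor satisfies CF on $\Omega$. Then $U_t^a=U_t^b$ on $\Omega$ at all times in each of the following cases:

(i) Individuals take gradient steps, $\Omega$ is open, and the maps $U_n^a$ are injective on $\Omega$.

(ii) Individuals follow the gradient flow, $d=1$, $\Omega=\mathbb R$, and $\partial_u^2g_t$ is bounded.

Case (i) is the situation behind the negative result of Zuo et al. (2024). Full proofs of all results are in Appendix A.

## 5 Learning under CF and LCF

In this section, individuals follow the gradient flow.

**Theorem 5.1 (CF predictors reach every monotone model).** Let $(F_a)$ and $(F_a^*)$ be monotone causal models with the same variable order, and write $F_a^*=(X^{*a},Y^{*a})$. Let $\Omega$ be bounded and $T,\varepsilon>0$. In the model $(F_a)$ there is a smooth predictor that satisfies CF on $\Omega$ throughout $[0,T]$ and gives
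$$Y_T^a(u)=Y^{*a}(u),\qquad |X_T^a(u)-X^{*a}(u)|\le\varepsilon\qquad\text{for all }a\text{ and all }u\in\Omega.$$
If each map $F_a^{-1}\circ F_a^*$ acts on the coordinates separately, then one can take $\varepsilon=0$, with a predictor that uses only the coordinates these maps change.

*Proof sketch.* If $\partial_tg+\eta|\nabla g|^2=0$, every individual's prediction stays constant. Two solutions of this equation can differ on the population at first and agree on it later. We move one group forward along the first solution and back along the second, while the other groups go forward and retrace their steps. Only the first group is displaced. The obstacle is that the solutions for the other groups may develop singularities. We remove it by first shrinking the active group with CF moves, so that steering it needs only tiny predictions. We then steer it, expand it again, and turn to the next group. ∎

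The target model is arbitrary. It may delete all edges out of $A$, or only those deemed unfair. It may also be unfair when the initial model is fair. So an audit that confirms exact CF at every instant gives no guarantee about disparity in outcomes.

**Corollary 5.1 (CF and LCF together).** For every monotone causal model and $T>0$, some smooth predictor satisfies CF on $\mathbb R^d$ and LCF on $\mathbb R^d$ at time $T$. Given a group $a_0$ and a bounded set, the common final status can be made equal to $Y_0^{a_0}(u)$ on that set. If the model has the form $X_i=f_i(U_i,A)$, $Y=f_Y(X,U_Y)$, then also $X_T^a=X_T^b$, and the predictor is a function of $(X_t,A)$ that does not depend on $f_Y$.

Taking $a_0$ to be an advantaged group shows that LCF need not come from collapsing the population or from leveling down. The last case is the general model form in Section 5 of Zuo et al. (2024). The predictor has an unbounded Hessian far from the origin, consistent with Theorem 4.1(ii).

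These predictors are designed for steering, and we make no claim about their accuracy before time $T$. In linear models, accuracy need not be sacrificed. Let
$$Y=w^{\mathrm T}U+\beta_A,\qquad \Omega=\{u:0\le w^{\mathrm T}u\le L\},\qquad \bar\eta=\eta|w|^2>0,\qquad L>0. \tag{2}$$
An additive noise in $Y$ that the predictor ignores stays unchanged and can be left out. Assume that $A$ is independent of $U$, with $\pi_a=\Pr\{A=a\}>0$. A CF prediction at time $t$ is a function $s(U)$, and its mean squared error is $\mathbb E\sum_a\pi_a(s(U)-Y_t^a(U))^2$. The most accurate one is $\sum_a\pi_aY_t^a(U)$, as in Zhou et al. (2024).

**Theorem 5.2 (LCF with the optimal CF predictor).** In model (2), for any numbers $\beta_1^*,\dots,\beta_k^*$ there is a smooth predictor such that, for all $u\in\Omega$ and all $a,b$:

(i) $\hat Y_t^a(u)=\sum_j\pi_jY_t^j(u)$ for all $t\ge0$;

(ii) $Y_t^a(u)$ is strictly increasing in $t$;

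(iii) $Y_t^a(u)-Y_t^b(u)=\beta_a^*-\beta_b^*$ for all $t\ge C\bar\eta^{-1}\sum_j(L+|\beta_j^*-\beta_j|)$, where $C$ is an absolute constant.

*Proof sketch.* Condition (i) is a system of conservation laws for the packing of the groups. It has explicit wave solutions that cross the population and shift one group relative to the rest. ∎

With equal $\beta_a^*$, the predictor eventually satisfies CF and LCF and has zero error, and it stays so forever. Other choices of $\beta^*$ give any other disparity. All these predictors minimize the same loss under the same constraint at every instant. They are told apart by their slope at the lower edge of the population, which the training problem leaves free.

## 6 Finitely Many Rounds

Theorem 5.1 has an approximate version for gradient steps. Posting $(T/N)g_{(n-1)T/N}$ in round $n$ gives the Euler scheme for the flow. The final error beyond $\varepsilon$, and the CF violation summed over all $N$ rounds, are then both $O(1/N)$. Under best responses, CF can be kept exact.

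**Theorem 6.1 (Best responses).** Let $(F_a)$, $(F_a^*)$, $\Omega$ and $\varepsilon$ be as in Theorem 5.1. There is a finite sequence of predictors $g_1,\dots,g_N$, each with unique best responses, that satisfies CF on $\Omega$ and gives $|F_a(U_N^a(u))-F_a^*(u)|\le\varepsilon$ for all $a$ and all $u\in\Omega$.

*Proof sketch.* We replace each flow in the proof of Theorem 5.1 by an implicit scheme that preserves every individual's prediction exactly. ∎

For model (2) there is a direct construction. Put $\beta_{\max}=\max_a\beta_a$, $\Delta_a=\beta_{\max}-\beta_a$ and $\Delta=\max_a\Delta_a$. Index individuals by $\sigma=w^{\mathrm T}u\in[0,L]$.

> **Algorithm 1** (CF rounds that close the gap). For each group $a$, set $\delta_0\equiv\Delta_a$ and $x_0(\sigma)=\sigma$. For $n=1,2,\dots$:
> 1. Solve $z'=\delta_{n-1}'-z/(\bar\eta+z)$ on $[0,L]$ with $z(0)=\delta_{n-1}(0)$.
> 2. Set $\delta_n=\delta_{n-1}-z$ and $x_n=x_{n-1}+\bar\eta+z$.
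> 3. Extend $x_{n-1}\circ x_n^{-1}$ to an increasing diffeomorphism $\rho$ of $\mathbb R$.
> 4. Post $g_n(v,a)=\gamma(w^{\mathrm T}v)$, where $\gamma'(y)=(y-\rho(y))/\bar\eta$ and $\gamma(x_n(0))=n\bar\eta+\beta_{\max}$.

**Theorem 6.2 (Rate of convergence).**

(i) Under best responses, Algorithm 1 satisfies CF on $\Omega$. In round $N$, both $|Y_N^a-Y_N^b|$ and $|\hat Y_N^a-Y_N^a|$ are at most $\Delta(L/\bar\eta)^N/N!$ on $\Omega$.

(ii) Let $d=1$ and $w=1$. Consider any $C^1$ predictors that satisfy CF on $[0,L]$ and whose best responses $U_n^a$ are $C^1$, with $0<U_n^a-U_{n-1}^a\le\bar e$ and $\partial_uU_n^a\ge c>0$. Then
$$\max_{a,b,u}|Y_N^a(u)-Y_N^b(u)|\ \ge\ \Delta\Big(1+\frac{\bar e\,N(N+1)}{cL}\Big)^{-N}.$$

*Proof sketch.* CF forces the gap after a round to be a weighted average of the previous gaps of lower-ranked individuals and the new gap of the lowest one. Algorithm 1 sets the latter to zero. For (ii), the gap after $n$ rounds takes each small value at most $n$ times, which limits the set on which it can be small. ∎

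Algorithm 1 meets the conditions in (ii) with $\bar e=\eta+\Delta$ and $c=\eta/(\eta+\Delta)$. So the optimal gap in that class is $\exp(-\Theta(N\log N))$ when $\Delta>0$.

**Example 6.1.** Take the synthetic model of Zuo et al. (2024) with $\eta=10$, and treat $U_Y$ as noise. Its parameters give $\Delta\approx1.296$, $L\approx1.835$ and $\bar\eta\approx5.104$. Their CF baseline leaves the gap unchanged. By Theorem 6.2(i), three rounds of Algorithm 1 remove more than 99% of every individual's gap, with exact CF in each round.

## 7 Conclusion

We showed that counterfactually fair predictions can produce counterfactually fair outcomes in every monotone causal model, and that they can equally produce unfair ones. LCF is therefore a requirement that can be added to CF, and one that CF does not supply. Our constructions assume that the causal model and the response are known. In nonlinear models they may move individuals far before returning them. The least accuracy loss and effort needed in such models, and exact control of all features on general graphs, remain open.

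## A Proofs

### A.1 Proof of Theorem 4.1

(i) Suppose $U_{n-1}^a=U_{n-1}^b$ on $\Omega$. This map is continuous and injective, so its image is open. By CF, $g_n(\cdot,a)=g_n(\cdot,b)$ on the image. Hence the gradients agree there, and $U_n^a=U_n^b$.

(ii) Differentiating $g_t(U_t^a(u),a)=g_t(U_t^b(u),b)$ in $u$ gives $\partial_tU^a\,\partial_uU^a=\partial_tU^b\,\partial_uU^b$, which rearranges to (1). On a bounded time interval, Grönwall's inequality gives $\partial_uU^b\ge1/C$ and $|\partial_tU^a|\le C(1+|u|)$. So every characteristic of (1) extends back to time $0$, where $D=0$. ∎

### A.2 Proof of Theorem 5.1 and Corollary 5.1

Fix closed cubes $B\supseteq\Omega$ and $B'$, with $B$ in the interior of $B'$. Fix a smooth $\chi$ that equals $1$ on $B$ and is supported in the interior of $B'$. Unless stated otherwise, convergence of maps means locally uniform convergence of all derivatives.

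**Flows that keep predictions constant.** Call a smooth $G:\mathbb R^d\to\mathbb R$ *$\tau$-admissible* if its derivatives of every positive order are bounded and $\nabla^2G\succeq-\kappa I$ for some $\kappa<1/(2\tau)$. For $t\in[0,\tau]$, the map $y\mapsto y+2t\nabla G(y)$ is then the gradient of a strongly convex function, hence a diffeomorphism. Define
$$G_t(y+2t\nabla G(y))=G(y)+t|\nabla G(y)|^2 .$$
Differentiating in $y$ and in $t$ gives
$$\nabla G_t(y+2t\nabla G(y))=\nabla G(y),\qquad \partial_tG_t+|\nabla G_t|^2=0. \tag{3}$$
Let $\Phi_t^G$ be the flow of the bounded field $\nabla G_t$. By (3),
$$G_t\circ\Phi_t^G=G. \tag{4}$$
The Hessian eigenvalues of $G_\tau$ are $\lambda/(1+2\tau\lambda)$, where $\lambda$ ranges over those of $G$. So $-G_\tau$ is also $\tau$-admissible. Its evolution is $-G_{\tau-t}$, and its flow retraces that of $G$.

A *state* is a tuple $\mathbf Z=(Z_1,\dots,Z_k)$ of diffeomorphisms of $\mathbb R^d$. Here $Z_a(u)$ is the current position of individual $u$ in world $a$. A *leg* from $\mathbf Z$ consists of $\tau$-admissible functions $G^1,\dots,G^k$ such that $G^a\circ Z_a$ is the same function on $B$ for all $a$. It leads to the state $(\Phi_\tau^{G^a}\circ Z_a)_a$. Write $\mathbf Z\sim\mathbf Z'$ if finitely many legs lead from $\mathbf Z$ to a state that agrees with $\mathbf Z'$ on $B$. Legs can be reversed, so this is an equivalence relation.

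A chain of legs defines a smooth predictor. Give each leg a subinterval of $[0,T]$ and a smooth clock $\theta$ that runs from $0$ to $\tau$ and is constant near both ends. Post $g_t(\cdot,a)=\eta^{-1}\theta'(t)G^a_{\theta(t)}$. By (4), this predictor satisfies CF on $B$.

Put $S_a=F_a^{-1}\circ F_a^*$, which is triangular. It suffices to show that $(\mathrm{id},\dots,\mathrm{id})\sim(\Psi_1,\dots,\Psi_k)$ for maps $\Psi_a$ that are arbitrarily close to $S_a$ on $B$ and satisfy $F_{a,d}\circ\Psi_a=F_{a,d}^*$ on $B$.

**Moving one group.** Call a diffeomorphism $\Psi$ an *exchange on $K\subseteq\mathbb R^d$*, with data $(G,H,\tau)$, if $G$ and $H$ are $\tau$-admissible and
$$H\circ\Psi=G,\qquad \Phi_\tau^H\circ\Psi=\Phi_\tau^G\qquad\text{on }K.$$
We use two immediate facts.

- **(E1)** If $G_\tau=H_\tau$ on $\Phi_\tau^G(K)$, then $(\Phi_\tau^H)^{-1}\circ\Phi_\tau^G$ is an exchange on $K$, by (4).
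- **(E2)** Let $\Lambda=\lambda O$ with $\lambda>0$ and $O$ orthogonal. If $\Psi$ is an exchange on $K$, then $\Lambda\Psi\Lambda^{-1}$ is an exchange on $\Lambda K$, with data $(\lambda^2G\circ\Lambda^{-1},\lambda^2H\circ\Lambda^{-1},\tau)$.

Let $\mathbf Z[a\leftarrow Z]$ denote $\mathbf Z$ with its $a$-th entry replaced by $Z$.

**Lemma A.1.** Let $\Psi$ be an exchange on $Z_a(B)$ with data $(G,H,\tau)$. Suppose that for each $b\ne a$ some $\tau$-admissible $G^b$ satisfies $G^b\circ Z_b=G\circ Z_a$ on $B$. Then $\mathbf Z\sim\mathbf Z[a\leftarrow\Psi Z_a]$.

*Proof.* Use $G^b$ for every $b\ne a$. Adding $G$ for group $a$ gives a leg from $\mathbf Z$. Adding $H$ gives a leg from $\mathbf Z[a\leftarrow\Psi Z_a]$. The two end states agree on $B$. ∎

To find $G^b$ we often use $E_bs=(\chi s)\circ Z_b^{-1}$, where $s$ is a smooth function on $B'$. It has compact support, and
$$(E_bs)\circ Z_b=s\ \text{ on }B,\qquad \|\nabla^2E_bs\|_\infty\le C\|s\|_{C^2(B')}. \tag{5}$$
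The constant $C$ is uniform over a small $C^2(B')$-neighborhood of any given state.

A *ridge map* is a map $x\mapsto x+(h(\nu\cdot x)-\nu\cdot x)\nu$, where $|\nu|=1$ and $h$ is an increasing diffeomorphism of $\mathbb R$. Its inverse is also a ridge map. For $h(y)=ry$ we call it the *stretch by $r$ along $\nu$*.

**Lemma A.2.** Let $J$ be a compact interval. Let $\mu>0$ be such that $e^{\mu h^{-1}}$ has positive second derivative on $h(J)$, which holds for all large $\mu$. Then the ridge map is an exchange on the slab $\{\nu\cdot x\in J\}$, with $G(x)=e^{\mu\nu\cdot x}$ on the slab. For $J=[-1,1]$, $\mu=1$ and stretches by $r\in[1/2,2]$, one can take $\tau=\tau_0$, an absolute constant.

*Proof.* Let $\gamma$ be smooth with $\gamma',\gamma''>0$ on a compact interval. Multiply $\gamma''$ by a cutoff that equals $1$ on the interval and is supported close to it, and integrate twice. This gives a convex extension that is affine near $\pm\infty$ and equals $p_0y+q_0$ near $-\infty$, with $p_0>0$. Let $\zeta$ be smooth and convex, with $\zeta(y)=0$ for $y\le-1$ and $\zeta(y)=y$ for $y\ge1$. For $0<p<p_0$ and very negative $c$, add $(p_0-p)\zeta(c-y)$. The result is a convex increasing extension that equals $py+q_0+(p_0-p)c$ near $-\infty$. So every small slope $p>0$ can be obtained with every sufficiently negative intercept $q$.

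Extend in this way $e^{\mu y}$ from $J$ and $e^{\mu h^{-1}(y)}$ from $h(J)$, so that both equal the same function $py+q$ on a half-line $y\le y_0$. Let $G$ and $H$ be these extensions evaluated at $y=\nu\cdot x$. They are admissible for every $\tau$, and
$$G_\tau=H_\tau=py+q-p^2\tau\qquad\text{for }y\le y_0+2p\tau.$$
At the right end of this half-line the value is $py_0+q+p^2\tau$. Choose $\tau$ so that this exceeds $\max_Je^{\mu y}$. Since $G_\tau$ is increasing in $y$, (4) shows that $\Phi_\tau^G$ maps the slab into $\{y\le y_0+2p\tau\}$. So (E1) gives an exchange $\Psi$. It moves points only along $\nu$, and $H\circ\Psi=G$ identifies it with the ridge map on the slab.

For the last claim, one cutoff serves all $r\in[1/2,2]$. Then $p_0$ and $q_0$ are continuous in $r$, so $p$, $q$, $y_0$ and $\tau$ can be chosen independently of $r$. ∎

This already proves the last sentence of Theorem 5.1. Suppose all entries of $\mathbf Z$ act on the coordinates separately. Then $Z_{a,i}=\omega_b\circ Z_{b,i}$ for increasing diffeomorphisms $\omega_b$ of $\mathbb R$. For large $\mu$, each $e^{\mu\omega_b}$ has positive second derivative on $Z_{b,i}(B)$, and so has a convex extension as above. Lemmas A.1 and A.2 then let us apply any ridge map along $e_i$ to group $a$. Doing so for each $a$, and each coordinate that $S_a$ changes, reaches $(S_a)_a$ exactly.

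**Shrinking one group.** In general we do not have such convex extensions. The next lemma takes their place.

**Lemma A.3.** Let $\mathbf S$ be a state with triangular entries. For every sufficiently small $\rho>0$ there are an orthogonal matrix $O$, depending only on $\rho$ and $d$, and a $C^2(B')$-neighborhood $\mathcal N$ of $\mathbf S$, such that
$$\mathbf Z\sim\mathbf Z[a\leftarrow2^{-j}\rho\,OZ_a]\qquad\text{for all }\mathbf Z\in\mathcal N,\text{ all }a\text{ and all integers }j\ge0.$$

*Proof.* *Step 1: a group can be stretched along any direction in which it is thin.* Work in a neighborhood of $\mathbf S$ on which (5) holds uniformly and $\|Z_a\|_{C^2(B')}\le C$. Let $M$ be an invertible matrix, $\nu$ a unit vector, $r\in[1/2,2]$ and $\ell=C|M^{\mathrm T}\nu|$. By Lemma A.2 and (E2), the stretch by $r$ along $\nu$ is an exchange on $\{|\nu\cdot x|\le\ell\}\supseteq MZ_a(B')$. Its duration is $\tau_0$, and
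$$s:=G\circ MZ_a=\ell^2\exp(\nu\cdot MZ_a/\ell)\qquad\text{on }B'.$$
The exponent is uniformly bounded in $C^2(B')$, so $\|s\|_{C^2(B')}=O(\ell^2)$. By (5), $E_bs$ is $\tau_0$-admissible when $\ell$ is small. Hence there is $\delta\in(0,1)$, uniform over the neighborhood, such that
$$|M^{\mathrm T}\nu|\le\delta\ \Longrightarrow\ \mathbf Z[a\leftarrow MZ_a]\sim\mathbf Z[a\leftarrow(I+(r-1)\nu\nu^{\mathrm T})MZ_a]. \tag{6}$$
Fix any $\rho\le\delta/2$.

*Step 2: the group can be made thin along $e_1$.* By triangularity, $S_{a,1}=\omega_b\circ S_{b,1}$ for increasing diffeomorphisms $\omega_b$. Choose $\mu$ so that each $e^{\mu\omega_b}$ has positive second derivative on $S_{b,1}(B')$, and let $\gamma_b$ be a convex extension as in Lemma A.2. Apply that lemma, with this $\mu$, to the stretch by $\rho$ along $e_1$ and an interval $J$ whose interior contains $S_{a,1}(B')$. This fixes $\tau$. Put
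$$G^b(x)=\gamma_b(x_1)+E_b\big(e^{\mu Z_{a,1}}-\gamma_b\circ Z_{b,1}\big)(x).$$
Then $G^b\circ Z_b=e^{\mu Z_{a,1}}$ on $B$. The argument of $E_b$ vanishes on $B'$ when $\mathbf Z=\mathbf S$. So on a small neighborhood $\mathcal N$, every $G^b$ is $\tau$-admissible and $Z_{a,1}(B)\subseteq J$. Lemma A.1 gives $\mathbf Z\sim\mathbf Z[a\leftarrow MZ_a]$ with $M=\operatorname{diag}(\rho,1,\dots,1)$.

*Step 3: one thin direction suffices to shrink all directions.* We track $Q=M^{\mathrm T}M$. Given $\xi\ne0$ and $c'\in\mathbb R$, take $\nu=M^{-\mathrm T}\xi/|M^{-\mathrm T}\xi|$ and $r^2=1+c'\xi^{\mathrm T}Q^{-1}\xi$. The stretch in (6) then replaces $Q$ by $Q+c'\xi\xi^{\mathrm T}$. By Cauchy–Schwarz, $\xi_1^2\le Q_{11}\,\xi^{\mathrm T}Q^{-1}\xi$, so
$$|M^{\mathrm T}\nu|^2=\frac{|\xi|^2}{\xi^{\mathrm T}Q^{-1}\xi}\le\frac{|\xi|^2Q_{11}}{\xi_1^2}.$$
Suppose $Q$ is diagonal, $Q_{11}=\rho^2$ and $Q\succeq\rho^2I$. For $i\ge2$ and $0<c\le\rho^2/8$, add in turn
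$$-c(e_1+e_i)(e_1+e_i)^{\mathrm T},\qquad -c(e_1-e_i)(e_1-e_i)^{\mathrm T},\qquad 2c\,e_1e_1^{\mathrm T}.$$
Throughout, $Q_{11}\le\rho^2$ and $Q\succeq(\rho^2/2)I$. Hence $|M^{\mathrm T}\nu|^2\le2\rho^2\le\delta^2$ and $|r^2-1|\le4c/\rho^2\le1/2$, so (6) allows all three moves. Their sum is $-2c\,e_ie_i^{\mathrm T}$.

Choose $c$ so that $(1-\rho^2)/(2c)$ is an integer, and repeat that many times for each $i\ge2$. We reach $Q=\rho^2I$, that is, $M=\rho O$. Now (6) applies in every direction, and we halve along each coordinate axis $j$ times. ∎

**Approximating the target, exactly in the status.** Call a composition $\Psi^{(l)}\circ\cdots\circ\Psi^{(1)}$ a *chain on $K$* if each $\Psi^{(i)}$ is an exchange on the image of $K$ under the preceding maps. By Lemma A.2, a composition of ridge maps is a chain on every compact set.

**Lemma A.4.** For triangular $P$ and $P'$ there are chains $\Psi_j$ on $B$ with $\Psi_j\to P'^{-1}\circ P$ and $P'_d\circ\Psi_j=P_d$ on $B$.

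*Proof.* We first show that $P$ is a limit of compositions of ridge maps. For $d=1$ it is a ridge map, so let $d\ge2$. A symmetric positive definite matrix is a product of $d$ stretches. Every real matrix with positive determinant is a finite product of symmetric positive definite matrices (Ballantine, 1968). If $\xi\cdot v=1$, some matrix $M$ with positive determinant has $M^{\mathrm T}e_1=\xi$ and $Mv=e_1$. For $\psi\in C_c^\infty(\mathbb R)$, the flow of the field $\psi(\xi\cdot x)v$ is conjugate by $M$ to a ridge map along $e_1$. So it is a composition of ridge maps.

Every polynomial is a linear combination of powers $(\xi\cdot x)^i$, and the vectors $v$ with $\xi\cdot v=1$ span $\mathbb R^d$. So on a compact set every polynomial field is a finite sum of the fields above. The path $(1-t)\,\mathrm{id}+tP$ consists of diffeomorphisms, so it is the flow of a smooth time-dependent field. Fix a compact set and an order $m$. Freeze the field on short time intervals, approximate it by polynomials in $C^{m+1}$ near the trajectories of the set, and apply the Lie product formula to the flows and their variational equations. This approximates $P$ in $C^m$ on the set.

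Take compositions of ridge maps $R_j\to P$ and $R_j'\to P'$. Then $\psi_j=P_d\circ R_j^{-1}$ and $\psi_j'=P_d'\circ R_j'^{-1}$ both converge to $x_d$. Let $\chi_0$ be a cutoff that equals $1$ near $P(B)$ and is supported in a ball $\{|x|\le r\}$. Put
$$G=x_d+\chi_0(\psi_j-x_d),\qquad H=x_d+\chi_0(\psi_j'-x_d),\qquad\tau=2r+2.$$
For large $j$ both functions are $\tau$-admissible. Outside the ball translated by $2\tau e_d$ we have $G_\tau=H_\tau=x_d-\tau$. That translated ball lies in $\{x_d\ge\tau+r+2\}$. As $j\to\infty$, both $\Phi_\tau^G$ and $\Phi_\tau^H$ converge to the translation by $\tau e_d$. So $\Phi_\tau^G(R_j(B))\subseteq\{x_d\le\tau+r+1\}$ for large $j$.

By (E1), $\Xi_j=(\Phi_\tau^H)^{-1}\circ\Phi_\tau^G$ is an exchange on $R_j(B)$, and $\Xi_j\to\mathrm{id}$. For large $j$, the identity $H\circ\Xi_j=G$ reads $\psi_j'\circ\Xi_j=\psi_j$ on $R_j(B)$. The chain $\Psi_j=R_j'^{-1}\circ\Xi_j\circ R_j$ has both required properties. ∎

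*Proof of Theorem 5.1.* Apply Lemma A.3, with one common $\rho$ and $O$, to the $k+1$ states $(S_1,\dots,S_a,\mathrm{id},\dots,\mathrm{id})$, $0\le a\le k$. Lemma A.4, with $P=F_a^*$ and $P'=F_a$, gives chains $\Psi_a$ with $F_{a,d}\circ\Psi_a=F_{a,d}^*$ on $B$. Choose them so close to $S_a$ that $|F_a\circ\Psi_a-F_a^*|\le\varepsilon$ on $B$, and that each state $\mathbf Z^a=(\Psi_1,\dots,\Psi_a,\mathrm{id},\dots,\mathrm{id})$ lies in the corresponding neighborhood.

Fix $a\ge1$ and let $\lambda=2^{-j}\rho$. Conjugate each of the finitely many exchanges in $\Psi_a$ by $\lambda O$. By (E2), its duration is unchanged, and the function on $B$ that the other groups must match is $\lambda^2s$ for a fixed smooth $s$. By (5), $E_b(\lambda^2s)$ is admissible for large $j$. Lemmas A.3, A.1 and A.3, in this order, give
$$\mathbf Z^{a-1}\ \sim\ \mathbf Z^{a-1}[a\leftarrow\lambda O]\ \sim\ \mathbf Z^{a-1}[a\leftarrow\lambda O\Psi_a]\ \sim\ \mathbf Z^a .$$
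Hence $\mathbf Z^0\sim\mathbf Z^k$. ∎

*Proof of Corollary 5.1.* Let the given bounded set lie in $[-r,r]^d$. Take a smooth even convex $\omega$ that vanishes on $[-r,r]$ and has $\omega'(y)\ge y^3$ for large $y$. During $[0,T/2]$, post $-\sum_i\omega(u_i)$ for all groups, multiplied by a smooth bump in time. This satisfies CF everywhere. Its flow fixes $[-r,r]^d$ and maps $\mathbb R^d$ injectively into a bounded set, because $\int^\infty y^{-3}dy<\infty$. During $[T/2,T]$, apply Theorem 5.1 on that set with $F_a^*=F_{a_0}$ for all $a$.

For the last claim, apply this argument to the first $d-1$ variables only. The maps $S_a$ then act on the coordinates separately, so $X_T^a=X_T^b$. Since $U_Y$ is unchanged, $Y_T^a=Y_T^b$. ∎

### A.3 Proof of Theorem 5.2

Rescale time so that $\bar\eta=1$. Under a predictor $\gamma_t^a(w^{\mathrm T}u)$, the quantity $x=w^{\mathrm T}U_t$ satisfies $\dot x=(\gamma_t^a)'(x)$. We construct smooth $x_a(\sigma,t)$ on $[0,L]\times[0,\infty)$ with $x_a(\sigma,0)=\sigma$, $\partial_\sigma x_a>0$ and
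$$\partial_tx_a\,\partial_\sigma x_a=\sum_j\pi_j\,\partial_\sigma x_j. \tag{7}$$
Given these, define $\gamma_t^a(x_a)=\sum_j\pi_j(x_j+\beta_j)$ and extend smoothly. By (7), $(\gamma_t^a)'(x_a)=\partial_tx_a>0$. So the $x_a$ are the actual trajectories, and (i) and (ii) hold.

Split the groups into two blocks: one group $a$, of weight $\pi=\pi_a$, and all the others, which move together. Index the blocks by $i=1,2$. For $|\theta|\le1$ put $\varrho=(\pi e^{3\theta}+1-\pi)^{-1/3}$ and
$$r_1=e^\theta\varrho,\qquad r_2=\varrho,\qquad v_1=\pi+(1-\pi)e^{-\theta},\qquad v_2=\pi e^\theta+1-\pi,\qquad\kappa=e^{2\theta}\varrho^4.$$
Direct computation gives $v_ir_i=\pi r_1+(1-\pi)r_2$ and $r_i'=-\kappa v_i'$ for $i=1,2$. Both $\kappa$ and $|\kappa'|$ are bounded by an absolute constant $C_0$.

Let $\vartheta:\mathbb R\to[-1,1]$ be smooth, compactly supported in $(0,\infty)$, with $|\vartheta'|\le1/(2C_0L)$. For each $\sigma\in[0,L]$, the map $t'\mapsto t'+\sigma\kappa(\vartheta(t'))$ is a diffeomorphism of $\mathbb R$. So
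$$\theta\big(\sigma,\,t'+\sigma\kappa(\vartheta(t'))\big)=\vartheta(t')$$
defines a smooth solution of $\partial_\sigma\theta+\kappa(\theta)\partial_t\theta=0$. It follows that $\partial_tr_i(\theta)=\partial_\sigma v_i(\theta)$. Hence there are functions $\tilde x_i$ with $\partial_\sigma\tilde x_i=r_i(\theta)$, $\partial_t\tilde x_i=v_i(\theta)$ and $\tilde x_i(0,0)=0$. Giving each group the trajectory of its block solves (7).

We have $\theta\equiv0$ near $t=0$, and again from time $C_0L$ after the end of the support of $\vartheta$. So $\tilde x_i(\sigma,0)=\sigma$, and eventually each $\tilde x_i$ equals $\sigma+t$ plus a constant. Evaluating at $\sigma=0$, the final value of $\tilde x_1-\tilde x_2$ is $\int(v_1-v_2)(\vartheta(t))\,dt$.

The function $v_1-v_2$ is decreasing, vanishes at $0$, and has absolute value at least $1-1/e>1/2$ at $\pm1$. Take $\vartheta=\alpha\vartheta_0$, where $\vartheta_0$ takes values in $[0,1]$, equals $1$ for a time $2|\beta_a^*-\beta_a|$, and has ramps of length $O(L)$. By continuity, some $\alpha\in[-1,1]$ makes the integral equal to $\beta_a^*-\beta_a$. This takes time $O(L+|\beta_a^*-\beta_a|)$. Equation (7) is unchanged when constants are added to the $x_j$, so we can do this for each $a$ in turn. This gives (iii). ∎

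### A.4 Proof of Theorem 6.1

Let $\|q\|_j$ be the largest $L^\infty$ norm of a derivative of $q$ of order at most $j$.

**Lemma A.5.** Let $G$ be $\tau$-admissible, $m\ge2$ and $h=\tau/N$. Suppose $\|\nabla G^{(N)}-\nabla G\|_m\to0$ as $N\to\infty$. For large $N$ there are $N$ rounds with unique best responses, in each of which an individual who started at $x$ receives the prediction $(h/\eta)G^{(N)}(x)$. The composed response map is a $C^{m-1}$ diffeomorphism and converges to $\Phi_\tau^G$ locally in $C^{m-1}$.

*Proof.* *One round.* Let $q=\nabla W$ with $\|q\|_m\le R$. For a field $p$ with $\|p\|_m\le2R$ and flow $\varphi^p$, put
$$\mathcal Tp=\int_0^\infty e^{-r}\,q\circ\varphi^p_{-hr}\,dr .$$
By Grönwall's inequality, the derivatives of $\varphi^p_{-t}-\mathrm{id}$ of orders $1$ to $m$ are at most $e^{Ct}-1$, and $|\varphi^p_{-t}-\varphi^{\tilde p}_{-t}|\le te^{Ct}\|p-\tilde p\|_0$, where $C=C(m,d,R)$. So for small $h$, $\mathcal T$ maps the ball $\{\|p\|_m\le2R\}$ to itself and contracts in $\|\cdot\|_0$, for which the ball is complete. Differentiating along the flow shows that the fixed point satisfies
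$$p+h(p\cdot\nabla)p=q. \tag{8}$$
In terms of the one-form $p^\flat=p\cdot dx$ and the Lie derivative, (8) reads $(1+h\mathcal L_p)p^\flat=d(W+h|p|^2/2)$. Hence
$$p^\flat=\int_0^\infty e^{-r}(\varphi^p_{-hr})^*\,d(W+h|p|^2/2)\,dr$$
is exact, and $Dp$ is symmetric.

Put $W^+=W\circ(\mathrm{id}+hp)^{-1}$. By (8) and symmetry, its gradient is $q^+=p\circ(\mathrm{id}+hp)^{-1}$. Post $(h/\eta)W^+$. For small $h$, the objective of an individual at $x$ is strongly concave and has a critical point at $x+hp(x)$. This is the unique best response, and the prediction received is $(h/\eta)W(x)$.

*Iteration.* Start from $W_0=G^{(N)}$, and set $W_{n+1}=W_n^+$ and $q_n=\nabla W_n$. The predictions are then as claimed. Fix $2\le j\le m$. In the variational equations for $\varphi^p$, and in the chain rule for $p=\mathcal Tp$ and for $q^+$, derivatives of order $j$ enter linearly. So for small $h$,
$$\|q_{n+1}\|_j\le\|q_n\|_j+hC_j(1+\|q_n\|_j),$$
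where $C_j$ depends only on $j$, $d$ and an upper bound for $\|q_n\|_{j-1}$.

Let $K=1+\sup_t\|\nabla G_t\|_1$, and suppose $\|q_i\|_1\le K$ for all $i<n$, where $n\le N$. The discrete Grönwall inequality and induction on $j$ bound $\|q_i\|_m$, for $i\le n$, by a constant independent of $N$. We take this constant as $R$. Taylor expansion and (8) give
$$q_{i+1}(x+2hq_i(x))=p_i\big(x+hq_i(x)+O(h^2)\big)=q_i(x)+O(h^2).$$
By (3), $\nabla G_{ih}$ satisfies the same relation with no error. The map $\mathrm{id}+2hq_i$ is onto, so the errors $\epsilon_i=\|q_i-\nabla G_{ih}\|_0$ satisfy $\epsilon_{i+1}\le(1+Ch)\epsilon_i+Ch^2$. Hence $\epsilon_n=O(\epsilon_0+h)$. Interpolating with the bound $R$ gives $\|q_n-\nabla G_{nh}\|_{m-1}=o(1)$, uniformly in $n$. In particular $\|q_n\|_1\le K$ for large $N$, so the induction continues up to $n=N$.

Finally, $\|p_n-q_n\|_{m-1}=O(h)$ by (8). So the response maps $\mathrm{id}+hp_n$ form an Euler scheme for $\Phi^G$ whose fields are perturbed by $o(1)$ in $C^{m-1}$. Their composition converges with $m-1$ derivatives. ∎

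Now follow the chain of legs from the proof of Theorem 5.1, built with tolerance $\varepsilon/2$, using $N$ rounds for each leg. Suppose that before some leg $(G^a)_a$, the discrete state $\mathbf Z^{(N)}$ converges to the continuous state $\mathbf Z$ locally in $C^{m+1}$. Apply Lemma A.5 to
$$G^{a,(N)}=G^a+\big[\chi\cdot(G^a\circ Z_a-G^a\circ Z_a^{(N)})\big]\circ(Z_a^{(N)})^{-1}.$$
On $B$ we have $G^{a,(N)}\circ Z_a^{(N)}=G^a\circ Z_a$, which does not depend on $a$. So CF holds exactly in these rounds. After the leg, the states converge in $C^{m-1}$. Each leg costs two derivatives and the number of legs is fixed. Starting with $m$ large enough and then taking $N$ large proves the theorem. ∎

### A.5 Proof of Theorem 6.2

(i) We show by induction that $\delta_n$ is nondecreasing and
$$0\le\delta_n(\sigma)\le\Delta_a(\sigma/\bar\eta)^n/n! .$$
This holds for $n=0$. Since $\delta_{n-1}'\ge0$ and $z(0)\ge0$, the solution $z$ exists on $[0,L]$ and is nonnegative. Then $\delta_n(0)=0$ and $\delta_n'=z/(\bar\eta+z)\ge0$. So $\delta_n\ge0$, $z\le\delta_{n-1}$ and $\delta_n'\le\delta_{n-1}/\bar\eta$. Integrating completes the induction.

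We have $x_n=\sigma+n\bar\eta+\Delta_a-\delta_n$, so $x_n'=\bar\eta/(\bar\eta+z)>0$ and $\rho$ exists. The cheapest way to move $w^{\mathrm T}u$ from $x$ to $y$ is along $w$, at cost $(y-x)^2/(2\bar\eta)$. The derivative of the individual's objective in $y$ is therefore $(x-\rho(y))/\bar\eta$, which is strictly decreasing. So the unique best response from $x_{n-1}(\sigma)$ is $x_n(\sigma)$.

The prediction received has derivative $(x_n-x_{n-1})x_n'/\bar\eta=1$ in $\sigma$. It thus equals $\sigma+n\bar\eta+\beta_{\max}$ for every group, which is CF. Finally, $\hat Y_n^a-Y_n^a=\delta_n$ lies in $[0,\Delta(L/\bar\eta)^n/n!]$ for every $a$. This gives both bounds.

(ii) Assume $\Delta>0$. Take $a,b$ with $\beta_a-\beta_b=\Delta$, and put $D_n=Y_n^a-Y_n^b$ and $e_n^a=U_n^a-U_{n-1}^a$. The first-order condition is $\partial_ug_n(U_n^a,a)=e_n^a/\eta$. Differentiating the CF identity gives $e_n^a\,\partial_uU_n^a=e_n^b\,\partial_uU_n^b$. Since $e_n^a-e_n^b=D_n-D_{n-1}$, we obtain
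$$D_n'=\lambda_n(D_{n-1}-D_n),\qquad\lambda_n=\partial_uU_n^b/e_n^a\ \ge\ \lambda:=c/\bar e,\qquad D_0\equiv\Delta .$$
For any constant $y$,
$$\big(e^{\int\lambda_n}(D_n-y)\big)'=\lambda_ne^{\int\lambda_n}(D_{n-1}-y).$$
By Rolle's theorem and induction, $D_n$ takes each value $y\ne\Delta$ at most $n$ times.

Fix $0<y_0<\Delta$ and $q>N(N+1)/(\lambda L)$. Put $y_n=y_0(1+q)^{-n}$ and $I_n=\{u\in[0,L]:|D_n(u)|\le y_n\}$, so that $I_0$ is empty. The area formula gives $\int_{I_n}|D_n'|\le2ny_n$. On $I_n\setminus I_{n-1}$ we have $|D_n'|\ge\lambda(y_{n-1}-y_n)=\lambda qy_n$. So this set has measure at most $2n/(\lambda q)$. Summing over $n$, the measure of $I_N$ is at most $N(N+1)/(\lambda q)<L$. Hence $\max|D_N|>y_N$. Letting $y_0\uparrow\Delta$ and $q\downarrow N(N+1)/(\lambda L)$ gives the claim. ∎
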